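# The Generalized β-model for Sparse Graphs — Detection Boundaries and the Arithmetic of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small an effect of a graph-level covariate can be detected in the generalized β-model when the graphs are sparse and every node has unknown coefficients for the other covariates. With $n$ nodes and degrees of order $d$, the Cramér-Rao bound and Wilks' theorem suggest that the smallest detectable mean square effect is of order $1/(d\sqrt n)$. The true boundary depends on the arithmetic of the covariate values. At fixed degree, the suggested rate is attainable if and only if some integer contrast between the graphs cancels the nuisance covariates but not the tested one. In that case we find the minimax rate for all $d\le n^{1/4}$. A small fixed effect becomes detectable at $n^{1-1/r}$ edges, where $r$ is an explicit integer. For almost all real covariates, no such contrast exists. With $K\ge3$ covariates and $L$ graphs, the suggested rate then holds above, and fails below, the critical degree $(\log n)^{2(K-2)/(L+K-3)+o(1)}$. We also determine the loss below this degree. The results cover directed and undirected graphs.

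## I. Introduction

Many networks are recorded repeatedly, under conditions described by covariates such as the time of day, a treatment, or the age of a subject. A basic question is whether one covariate affects the network once the others have been accounted for. Wahlström, Skog, La Rosa, Händel, and Nehorai [1] posed this question in a generalization of the β-model [2] that gives every node its own regression coefficients. They computed Cramér-Rao bounds (CRBs) and proposed a generalized likelihood ratio test (GLRT) calibrated by Wilks' theorem. That test relies on the existence of maximum likelihood (ML) estimates, which their case study secured by keeping 10 of 75 individuals. In a sparse network, most nodes have too few edges for their coefficients to be estimated, and it is unclear what can be detected at all.

This study finds the smallest effect that any test can detect, and decides when the CRB describes it correctly. We first review the closest earlier work.

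For the β-model without covariates, Wilks-type theorems with a growing number of nodes are available for fairly dense graphs [3]. Detection thresholds for sparse graphs were found by Mukherjee, Mukherjee, and Sen [4], and extended to dependent edges in [5]. In [4] and [5] the null hypothesis is a single distribution, whereas ours contains order $n$ unknown parameters. Network models with covariates on the edges have been studied with one coefficient shared by all nodes [6], [7]. Higher-order orthogonalization [8] removes nuisance bias to any fixed order, but requires nuisance estimates that converge at a polynomial rate.

Integer relations in a design are a classical means of eliminating nuisance parameters. They underlie Markov bases [9] and conditional logit methods with general fixed effects [7], [10]. Unbiased estimates of polynomials in Poisson means are also familiar from distribution testing [11]. To our knowledge, earlier work neither shows that integer relations are necessary for the Cramér-Rao rate nor determines the rate when they are absent.

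In this article, we give matching upper and lower bounds in both situations. The lower bounds use the method of two priors with matching moments [12], [13]. When there is no exact relation, the upper bound combines many approximate relations by an iteration from irregular sampling theory [14]. The proofs are in the appendices.

## II. Testing Framework

We specify the model in Section II-A and the testing problem in Section II-B. Section II-C introduces the integer that governs the answer.

### A. The Generalized β-model

We observe $L$ graphs on the same $n$ nodes. Graph $\ell$ has the covariate vector $x_\ell=(1,u_\ell,z_\ell)\in\mathbb R^K$. Here $z_\ell$ is the tested covariate, and $u_\ell\in\mathbb R^k$, with $k=K-2\ge0$, collects the nuisance covariates. The vectors $x_1,\dots,x_L$ are fixed and span $\mathbb R^K$.

Edges are independent. For $i\ne j$, the edge from $i$ to $j$ is present in graph $\ell$ with probability $p_{ij,\ell}$, where
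$$
\frac{p_{ij,\ell}}{1-p_{ij,\ell}}=\frac dn\,e^{\eta_{ij,\ell}},\qquad \eta_{ij,\ell}=(\alpha_i+\beta_j)\cdot x_\ell . \tag{1}
$$
The coefficients $\alpha_i,\beta_j\in[-B,B]^K$ are unknown. In the undirected model, $\alpha_i=\beta_i$ and the pairs are unordered. All results apply to both models.

The known number $d\in(0,n^{1/4}]$ fixes the order of the expected degrees. Throughout, $n$ is large. Constants $c,C>0$ may depend on the covariates, on $B$, and on fixed exponents. We write $a\asymp b$ when $cb\le a\le Cb$.

### B. The Significance Test

The effect of $z$ on the pair $(i,j)$ is $\gamma_{ij}=\alpha_{i,K}+\beta_{j,K}$. We test
$$
\mathcal H_0:\Delta=0\quad\text{against}\quad\mathcal H_1:\Delta\ge\varepsilon,\qquad \Delta^2=\frac1{n^2}\sum_{i,j=1}^n\gamma_{ij}^2 .
$$
Up to the usual additive ambiguity in $(\alpha,\beta)$, this is the null hypothesis of [1]. The *detection boundary* $\varepsilon_*$ is the infimum of those $\varepsilon$ for which some test has worst-case error probabilities summing to at most $1/2$. An empty alternative contributes no error, so $\varepsilon_*\le2B$.

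By [1], the CRB for a nodal coefficient is of order $1/d$. If the GLRT followed its classical $\chi^2$ approximation, it would have order $n$ degrees of freedom and noncentrality of order $nd\Delta^2$. This suggests the benchmark
$$
\varepsilon_*^2\asymp\frac1{d\sqrt n}, \tag{2}
$$
which we call the *Cramér-Rao rate*.

### C. Collisions

For $v\in\mathbb R^L$, put $s(v)=\sum_\ell v_\ell u_\ell$, and let $\mathbb L=\{v\in\mathbb Z^L:\sum_\ell v_\ell=0\}$. We regard $m\in\mathbb N^L$ as a multiset of graphs, of size $\sum_\ell m_\ell$. Multisets *collide* if they have the same size and the same value of $s$.

The *collision order* $r$ is the smallest size of three colliding multisets with three different values of $z\cdot m$. If there are none, $r=\infty$. We have $r<\infty$ exactly when
$$
\text{some } v\in\mathbb L \text{ has } s(v)=0 \text{ and } z\cdot v\ne0. \tag{3}
$$
Indeed, if $v=m-m'$ satisfies (3), then $2m$, $m+m'$, and $2m'$ form such a triple. The converse follows by taking a difference. Condition (3) holds whenever the nuisance covariates are rational. For $k\ge1$, it fails for almost all real ones.

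## III. Detection Boundaries

### A. Arbitrary Covariates

**Theorem 1.**

(a) *If $r<\infty$, then*
$$
\varepsilon_*^2\asymp
\begin{cases}
\min\{1,(nd^{\,r})^{-1/2}\}, & d\le1,\\[2pt]
(d\sqrt n)^{-1}, & 1\le d\le n^{1/4}.
\end{cases}
$$

(b) *If $r=\infty$, then $\sqrt n\,\varepsilon_*^2\to\infty$ for every fixed $d$. Moreover, $\varepsilon_*\asymp1$ whenever $d\le n^{-c}$ for a fixed $c>0$.*

Thus, at fixed degree, (3) is necessary and sufficient for the Cramér-Rao rate. When (3) holds, a small fixed effect becomes detectable when the number of edges, which is of order $nd$, reaches $n^{1-1/r}$. Neither (3) nor $r$ can be read from the Fisher information, which is continuous in the covariates.

### B. Generic Covariates

Let $k\ge1$ and $q=L-1-k\ge1$. Define
$$
\kappa=\frac{2k}{2k+q}=\frac{2(K-2)}{L+K-3},\qquad
\psi(\delta)=\min\Big\{\frac k{L-1},\ \frac{2k(1-\delta)}q-\delta\Big\}.
$$
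Then $0<\kappa<1$, and $\psi(\delta)>0$ exactly when $\delta<\kappa$.

**Theorem 2.** *For Lebesgue almost every $(u_1,\dots,u_L)$, and every $z$ such that the $x_\ell$ span $\mathbb R^K$, the following hold.*

(a) *For each $\delta>\kappa$, the rate (2) holds uniformly over $(\log n)^\delta\le d\le n^{1/4}$.*

(b) *If $d\ge1$ and $d=(\log n)^{\delta+o(1)}$ with $0\le\delta<\kappa$, then*
$$
\varepsilon_*^2=\frac1{d\sqrt n}\exp\big\{(\log n)^{\psi(\delta)+o(1)}\big\}.
$$

Since $\kappa<1$, the transition occurs while the network still has isolated nodes, so that no ML estimate exists.

An informal count explains the exponent. Under $\mathcal H_0$, the vector of a node's $L$ degrees, given their sum, lies near a $k$-dimensional surface of diameter of order $d$. A tube of width $Q$ around this surface contains about $d^kQ^q$ lattice points. Removing the nuisance parameters to accuracy $n^{-1/2}$ imposes about $(\log n)^k$ linear constraints on a statistic. The typical width $Q=\sqrt d$ provides enough points when $d\ge(\log n)^\kappa$. For smaller $d$, a test must rely on atypical nodes.

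## IV. Hypothesis Testing

We now describe tests that attain these boundaries. For vectors, we write $\lambda^v=\prod_\ell\lambda_\ell^{v_\ell}$ and $D!=\prod_\ell D_\ell!$. The product of falling factorials is denoted by $(D)_m$.

### A. Splitting the Network

Partition the nodes into six groups of size $n/6+O(1)$. Fix an ordered pair of groups $(S,R)$, with $S=R$ allowed, and choose four other distinct groups $S_1,S_2,R_1,R_2$. For $g=1,2$, define vectors in $\mathbb N^L$ by counting, in each graph,

- the edges from $i\in S$ to $R_g$, which gives $D_i^g$;
- the edges from $S_g$ to $j\in R$, which gives $D_j'^g$;
- the edges from $S_g$ to $R_g$, which gives $Z^g$.

These vectors use disjoint pairs of nodes and are therefore independent. We omit $g$ when it plays no role. Let $\lambda_i$, $\lambda_j'$, and $\bar Z$ be the corresponding sums of the odds (1). The entries of $\lambda_i$ and $\lambda'_j$ are of order $d$, and
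$$
\frac{\lambda_{i,\ell}\,\lambda'_{j,\ell}}{\bar Z_\ell}=\frac dn\,e^{\eta_{ij,\ell}}. \tag{4}
$$

We run one test for each of the 36 pairs $(S,R)$, and reject if any of them rejects. Some pair has $\sum_{i\in S,j\in R}\gamma_{ij}^2\ge n^2\Delta^2/36$. It therefore suffices that each test has level $1/200$ and that the test for this pair has power $3/4$.

### B. Tests from Collisions

Let $m_1,m_2,m_3$ be colliding multisets of size $r$, ordered so that the numbers $\zeta_a=z\cdot m_a$ increase. Put $(c_1,c_2,c_3)=(\zeta_3-\zeta_2,\ \zeta_1-\zeta_3,\ \zeta_2-\zeta_1)$. We reject for large values of
$$
U=\frac{(n/d)^r}{n^2}\sum_{a=1}^3c_a\,Z^{-m_a}\sum_{i\in S}(D_i)_{m_a}\sum_{j\in R}(D'_j)_{m_a}. \tag{5}
$$

**Proposition 1.** *If $r<\infty$ and $d$ is at most a constant, then $\varepsilon_*^2\le C(nd^{\,r})^{-1/2}$.*

### C. Tests from Approximate Relations

Let $1\le Q\le t$. For a real function $\sigma$ on $\mathbb L$, put $f(\eta)=\sum_v\sigma(v)e^{v\cdot\eta}$. We call $\sigma$ a *$(Q,t)$-relation* if it has the three properties below. They are required for every $\eta=(\theta\cdot x_\ell)_\ell$ with $\theta\in[-2B,2B]^K$, where $\gamma=\theta_K$.

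- **(R1)** $\sigma$ is supported on $|v|\le Ct$, and $\sum_v|\sigma(v)|\le C$.
- **(R2)** $|f(\eta)|\le1/n$ if $\gamma=0$, and $|f(\eta)|\ge Q|\gamma|-1/n$ in general.
- **(R3)** $\sum_v|\sigma(v)|(1+|v|)\,e^{v\cdot\eta+|v|^2/t}\le CQe^{CQ^2/t}(1+|f(\eta)|)$.

If $v$ satisfies (3) and is scaled so that $z\cdot v\ge1$, then $\delta_v-\delta_{-v}$ is a $(1,1)$-relation.

Let $C_*$ be a large constant, and let $\mathcal W$ be the set of integer points in $[W,C_WW]^L$. If $d\ge C_*t$, choose $W\asymp d$ and the constant $C_W$ so that all entries of $\lambda_i,\lambda'_j$ lie in $[2W,C_WW/2]$. Otherwise, let $W$ be a large multiple of $t$. In both cases, $|v|\le W/2$ on the support of $\sigma$. Define
$$
X_v(D)=\frac{D!}{(D-v)!}\,\mathbf 1\{D-v\in\mathcal W\},\qquad
G_{ij}=\sum_v\sigma(v)\,Z^{-v}X_v(D_i)X_v(D'_j). \tag{6}
$$
We reject for large values of $H=\sum_{i\in S,j\in R}G^1_{ij}G^2_{ij}$, where the superscripts refer to $g=1,2$.

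**Proposition 2.** *Let $d\ge1$, and suppose that a $(Q,t)$-relation exists with $t\le(\log n)^{1-\vartheta}$ for a fixed $\vartheta>0$. Then*
$$
\varepsilon_*^2\le
\begin{cases}
Ce^{CQ^2/t}/(d\sqrt n), & d\ge C_*t,\\[2pt]
e^{Ct\log(2t)}/\sqrt n, & d<C_*t.
\end{cases}
$$

**Proposition 3.** *For almost every $(u_\ell)$ and every fixed $\vartheta>0$, a $(Q,t)$-relation exists whenever $1\le Q\le t\le(\log n)^{1-\vartheta}$ and $t^kQ^q\ge(\log n)^{k(1+\vartheta)}$.*

## V. A Case Study of Common Designs

Table I applies Theorem 1 to some standard designs.

**Table I.** Order of the number of edges needed to detect a small fixed effect.

| Nuisance terms | Tested covariate | $r$ | Edges |
|---|---|---|---|
| Intercept | Binary indicator | 2 | $n^{1/2}$ |
| Main effects in a $2\times2$ layout | Interaction | 4 | $n^{3/4}$ |
| Linear trend at times $1,2,3$ | Squared time | 4 | $n^{3/4}$ |
| Linear trend at times $1,\dots,4$ | Squared time | 3 | $n^{2/3}$ |
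| Linear trend at times $1,\dots,L$, $L\ge5$ | Squared time | 2 | $n^{1/2}$ |
| Linear trend at three generic times | Squared time | $\infty$ | $n^{1-o(1)}$ |

The first row is the form of test used in the case study of [1]. It attains the Cramér-Rao rate without discarding nodes of low degree. In the second row, a $2\times2$ table with fixed margins has three possible values in a cell only if every margin is at least two.

For the three equally spaced trends, smallest colliding triples of times are $(2222,1223,1133)$, $(124,133,223)$, and $(15,24,33)$. In the last row, Theorem 2 gives the critical degree $(\log n)^{2/3+o(1)}$. At fixed $d\ge1$, the loss relative to (2) is $\exp\{(\log n)^{1/2+o(1)}\}$.

Finally, suppose that the nuisance is a polynomial trend of degree $k$ at times $1,\dots,L$, and that the next power is tested. Newton's identities give $r\ge k+1$. Equality holds exactly when three different multisets of $k+1$ times share their first $k$ power sums. This is a threefold version of the ideal Prouhet-Tarry-Escott problem [15].

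## VI. Summary

We determined the detection boundary for a graph-level covariate in the sparse generalized β-model. At fixed degree, the Cramér-Rao rate is attainable exactly when the covariates admit an integer contrast that isolates the tested effect. Below degree one, the rate is set by the collision order. For generic covariates, the Cramér-Rao rate returns at a fractional power of $\log n$.

The analysis keeps $K$, $L$, and $B$ fixed, and it does not give sharp constants. Theorem 2 leaves open the critical exponent $\delta=\kappa$ itself, as well as a null set of designs with $r=\infty$.

## Appendix A

This appendix proves the lower bounds. For $\theta=(b,\gamma)\in[-B,B]^{k+1}\times[-B,B]$, let $P_\theta$ be the law of $L$ independent Poisson variables with means $de^{\theta\cdot x_\ell}$. For a signed measure $\mu$, put $P_\mu=\int P_\theta\,d\mu$, and let $\|\mu\|$ be its total variation norm.

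**Lemma 1.** *Let $\alpha_i=\theta_i$. Let $\beta_j=0$ in the directed model and $\beta_j=\theta_j$ in the undirected model. There is a constant $A\ge1$ with the following property. From independent Poisson counts with means $Ade^{\theta_i\cdot x_\ell}$, one can generate graphs within total variation $1/20$ of (1), without knowing the $\theta_i$.*

*Proof.* It suffices to generate independent Poisson edge multiplicities whose means are the odds $o$ in (1). Such a multiplicity is positive with probability $o/(1+o)+O(o^2)$. The total squared Hellinger error is thus $O(n^2(d/n)^3)=o(1)$.

View each count as a set of points labelled by its node. In the directed model, thin the points by the factor $1/A$, give each a uniformly chosen receiver, and discard loops.

In the undirected model, fix $\ell$ and put $y=n^{-1}\sum_ie^{\theta_i\cdot x_\ell}\asymp1$. We need a Poisson number of edges with mean $ndy^2/2$. Their endpoints must be independent, with probabilities proportional to $e^{\theta_i\cdot x_\ell}$, and loops are then discarded.

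Split the points at random into three parts of equal intensity. The first part gives an estimate $\hat y\le2A/3$ with $\mathbb E|\hat y-y|\le\sqrt{3y/(And)}$. Keep each point of the second part with probability $3\hat y/(2A)$. Given $\hat y$, the number kept is Poisson with mean $ndy\hat y/2$. Poisson laws with means $a,a'$ are within total variation $|a-a'|/\sqrt a$, so replacing $\hat y$ by $y$ costs at most $C/\sqrt A$.

Take the second endpoints, in random order, from the third part. A Poisson variable with mean $a$ exceeds an independent one with mean $a'$ with probability at most $2a/(a+a')$, by Markov's inequality given their sum. Hence the third part runs out with probability at most $C/A$. Now choose $A$ large. ∎

For the rest of this appendix we write $d$ for $Ad$, which changes only constants.

**Lemma 2.** *Let $\nu$ be a probability measure on $\{|\gamma|\ge\gamma_0\}$, and let $\mu$ be a signed measure on $\{\gamma=0\}$. Suppose that $\|(P_\nu-P_\mu)/P_0\|_{L^2(P_0)}\le\chi$, and that $\chi,\|\mu\|\le n^{1/4}$. Then*
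$$
\varepsilon_*^2\ge c\,\gamma_0^2\min\Big\{\frac1{1+\|\mu\|},\ \frac1{\chi\sqrt n}\Big\}.
$$

*Proof.* The mass of $\mu$ differs from one by at most $\chi$. Add a multiple of $\delta_0$ to obtain $\mu'$ of mass one. This at most doubles $\chi$, and $1\le\|\mu'\|\le1+2\|\mu\|$.

Let $\omega$ be a small constant times the displayed minimum. Define
$$
\pi=\tfrac12\delta_0+\frac{|\mu'|}{2\|\mu'\|},\qquad
\pi_0=(1-\omega)\pi+\omega\mu',\qquad
\pi_1=(1-\omega)\pi+\omega\nu .
$$
Since $\omega\|\mu'\|\le1/4$, both $\pi_0$ and $\pi_1$ are probability measures, and $\pi_0\ge\frac38\delta_0$. The $\chi^2$-divergence of $P_{\pi_1}$ from $P_{\pi_0}$ is therefore at most $11\omega^2\chi^2$. Their $n$-fold products are within total variation $1/10$.

Draw the $\theta_i$ independently from one of the two priors. Under $\pi_0$ we have $\Delta=0$. Under $\pi_1$ we have $\Delta^2\ge\omega\gamma_0^2/2$ with probability tending to one, because $n\omega\to\infty$. By Lemma 1, the errors of any test sum to at least $4/5-o(1)$. ∎

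**Proposition 4.**

(i) *If $d\ge1$, then $\varepsilon_*^2\ge c/(d\sqrt n)$.*

(ii) *If $d$ is bounded and $1\le j\le r$ is an integer, then $\varepsilon_*^2\ge c_j\min\{1,(nd^{\,j})^{-1/2}\}$.*

(iii) *If $r=\infty$ and $d$ is fixed, then $\sqrt n\,\varepsilon_*^2\to\infty$.*

(iv) *Let $k\ge1$. For almost every $(u_\ell)$ and every fixed $\vartheta>0$, the following holds. If $d,Q\ge1$, $t=\max(d,Q)$, and $t^kQ^q\le(\log n)^{k(1-\vartheta)}$, then $\varepsilon_*^2\ge c\,t^{-L-2}e^{cQ^2/t}/\sqrt n$.*

*Proof of (i).* Write $y(\theta)=(e^{\theta\cdot x_\ell})_\ell$. The inner product of $P_\theta/P_0$ and $P_{\theta'}/P_0$ in $L^2(P_0)$ is $\exp\{d\,(y(\theta)-\mathbf 1)\cdot(y(\theta')-\mathbf 1)\}$. Expanding the exponential gives
$$
\Big\|\frac{P_\nu-P_\mu}{P_0}\Big\|^2_{L^2(P_0)}=\sum_{m\in\mathbb N^L}\frac{d^{\sum_\ell m_\ell}}{m!}\Big(\int(y-\mathbf 1)^m\,d(\nu-\mu)\Big)^2. \tag{7}
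$$
Take $\mu=\delta_0$, and let $\nu$ be the point mass at $(0,B/\sqrt d)$. Then (7) is bounded, and Lemma 2 applies.

*Proof of (ii).* Group the multisets of size less than $j$ by the value of $w=(\sum_\ell m_\ell,s(m))$. In each group, $z\cdot m$ takes one value $\zeta_w$ or two values $\zeta_w\ne\zeta'_w$. Let $\Phi(b,\gamma)$ be the vector with entries $e^{w\cdot b}(e^{\zeta_w\gamma}-e^{\zeta'_w\gamma})$, indexed by the groups with two values.

We claim that zero lies in the convex hull of $\{\Phi(b,\gamma):\gamma\ne0\}$. Otherwise, a nonzero linear functional $(a_w)$ is nonnegative on this set. Dividing by $\gamma$ and letting $\gamma\to0$ from both sides gives $\sum_wa_w(\zeta_w-\zeta'_w)e^{w\cdot b}=0$ for all $b$ in the cube. This contradicts the linear independence of distinct exponentials.

Hence some finitely supported probability measure $\nu$ on $\{\gamma\ne0\}$ has $\int\Phi\,d\nu=0$. If no group has two values, any such measure will do. By linear independence again, there is a finitely supported $\mu$ on $\{\gamma=0\}$ with
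$$
\int e^{w\cdot b}\,d\mu=\int e^{w\cdot b+\zeta_w\gamma}\,d\nu\quad\text{for every } w .
$$
The measures $\mu$ and $\nu$ do not depend on $n$ or $d$, and they agree on all polynomials in $y$ of degree less than $j$. So (7) is at most $Cd^{\,j}$, and Lemma 2 applies.

*Proof of (iii).* Let $T=\sum_\ell D_\ell$. Since (3) fails, $z\cdot D$ is a function of $(T,s(D))$. So is the likelihood ratio $P_{(0,B)}/P_0$.

The ratios $P_{(b,0)}/P_0$ are multiples of $e^{b\cdot(T,s(D))}$. By uniqueness of Laplace transforms, they span a dense subspace of the square-integrable functions of $(T,s(D))$. Thus, with $\nu=\delta_{(0,B)}$, every $\chi>0$ is achieved by some fixed $\mu$. Lemma 2 gives $\liminf\sqrt n\,\varepsilon_*^2\ge c/\chi$.

*Proof of (iv).* Let $\nu$ be the point mass at $(0,B/t)$. Put $\mathcal R=P_\nu/P_0$ and
$$
\mathcal N=\{D\in\mathbb N^L:\ \max_\ell|D_\ell-d|\le Q\}.
$$
Then $|\mathcal N|\le(3Q)^L$ and $P_0(\mathcal N^c)\le2Le^{-Q^2/(4t)}$. Also $\mathcal R\le C$ on $\mathcal N$, and $\mathbb E_0\mathcal R^4\le C$. We will interpolate $\mathcal R$ on $\mathcal N$ by a combination of null likelihood ratios.

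Choose an odd integer $J\asymp(\log n)^{1-\vartheta/2}$ and an integer $N\asymp(\log n)^{1-\vartheta/4}$. Put $M=N\max(1,1/B)$. Note that $t\le tQ^{q/k}\le(\log n)^{1-\vartheta}$.

Let $\mathsf T_J$ be the Chebyshev polynomial, and fix an integer $p>4L/\vartheta$. Put $\Gamma(x)=(\pm\mathsf T_J(x)/(Jx))^p$, with the sign that makes $\Gamma(0)=1$. Since $|\mathsf T_J(x)|=|\sin(J\arcsin x)|$,
$$
|\Gamma(x)|\le\min\{1,(J|x|)^{-p}\}\quad\text{on }[-1,1].
$$
The absolute values of the coefficients of $\Gamma$ sum to at most $3^{pJ}$.

For $D^0\in\mathcal N$ with total $T^0$, define
$$
\Phi_{D^0}(D)=\prod_{\substack{0\le j\le N\\ j\ne T^0}}\frac{e^{-T/M}-e^{-j/M}}{e^{-T^0/M}-e^{-j/M}}\ \prod_{a=1}^k\Gamma\Big(\frac{M(e^{s_a(D)/M}-e^{s_a(D^0)/M})}{C_1t}\Big).
$$
Here $C_1$ is so large that the arguments of $\Gamma$ lie in $[-1,1]$ when $T=T^0\le2Lt$. This function has four properties.

1. For $T\le N$ it vanishes unless $T=T^0$, and its modulus is at most one. Also $\Phi_{D^0}(D^0)=1$.

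2. Let $D\in\mathcal N\setminus\{D^0\}$ have total $T^0$. Lemma 3(a) in Appendix C gives $|s(D)-s(D^0)|\ge cQ^{-q/k-\vartheta/4}$. Therefore
$$
|\Phi_{D^0}(D)|\le\big(CtQ^{q/k+\vartheta/4}/J\big)^p\le C(\log n)^{-p\vartheta/4}\le\frac1{2|\mathcal N|}.
$$

3. Let $T>N$. Each numerator in the first product has modulus at most $(T-j)/M$, and each denominator at least $|T^0-j|/(eM)$. That product is thus at most $e^N(N+1)\binom T{N+1}\binom N{T^0}\le e^{4T}$. The second product is at most $(CMe^{CT/M})^{kpJ}\le e^T$.

4. The function is a linear combination of exponentials $e^{b\cdot(T,s(D))}$ with $b\in[-B,B]^{k+1}$. The absolute values of the coefficients sum to at most $(2eM)^N(CM)^{kpJ}=n^{o(1)}$.

By properties 1 and 2, the matrix $(\Phi_{D^0}(D))_{D,D^0\in\mathcal N}$ is within $1/2$ of the identity in the maximum row sum norm. Hence some combination $F$ of the $\Phi_{D^0}$, with bounded coefficients, equals $\mathcal R$ on $\mathcal N$.

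We have $|F|\le C|\mathcal N|$ for $T\le N$, and $|F|\le e^{6T}$ for $T>N$. Since $d=o(N)$,
$$
\mathbb E_0[F^2;T>N]\le e^{-N}\mathbb E_0e^{13T}\le e^{-N/2}.
$$
Together with the Cauchy-Schwarz inequality for $\mathbb E_0[\mathcal R^2;\mathcal N^c]$, this gives
$$
\|\mathcal R-F\|_{L^2(P_0)}\le Ct^Le^{-cQ^2/t}.
$$
Finally, $P_0\,e^{b\cdot(T,s(D))}$ equals $P_{(b,0)}$ times a constant that is at most $e^{Cd}=n^{o(1)}$. By property 4, $P_0F=P_\mu$ for a measure $\mu$ on $\{\gamma=0\}$ with $\|\mu\|=n^{o(1)}$. Apply Lemma 2 with $\gamma_0=B/t$. ∎

## Appendix B

Here we analyze the tests of Section IV. In both proofs $nd$ is large, and $d/n\le(nd)^{-1/2}$. By Chebyshev's inequality, with probability at least $0.999$,
$$
|Z^g_\ell/\bar Z^g_\ell-1|\le C(nd)^{-1/2}\quad\text{for all }\ell,g. \tag{8}
$$
We condition on values of $Z^1,Z^2$ that satisfy (8).

We also use an elementary fact. If $o_1,\dots,o_{n'}$ are comparable positive numbers and $n'\asymp n$, their $x$th elementary symmetric polynomial is
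$$
\frac{(\sum_j o_j)^x}{x!}\big(1+O(x^2/n)\big). \tag{9}
$$
Indeed, $x$ independent draws with probabilities proportional to the $o_j$ contain a repetition with probability $O(x^2/n)$.

*Proof of Proposition 1.* We may assume that $nd^{\,r}$ exceeds a large constant, since otherwise $\varepsilon_*\le2B$ suffices.

For $m$ of size $r$, (9) gives $\mathbb E(D_i)_m=\lambda_i^m(1+O(1/n))$. The square $(D)_m^2$ is a nonnegative combination of the $(D)_{m'}$ with $m\le m'\le2m$, so $\mathbb E(D_i)_m^2\le Cd^{\,r}$. Each of the six sums over nodes in (5) thus has mean of order $nd^{\,r}$ and variance at most $Cnd^{\,r}$. By (4), (8), and Chebyshev's inequality, with conditional probability at least $0.999$,
$$
U=\frac1{n^2}\sum_{i\in S,j\in R}\ \sum_{a=1}^3c_ae^{m_a\cdot\eta_{ij}}+O\big((nd^{\,r})^{-1/2}\big).
$$
Because the $m_a$ collide, the inner sum equals
$$
e^{m_2\cdot\eta_{ij}}\big(c_1e^{(\zeta_1-\zeta_2)\gamma_{ij}}+c_2+c_3e^{(\zeta_3-\zeta_2)\gamma_{ij}}\big).
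$$
The bracket vanishes with its derivative at $\gamma_{ij}=0$, and its second derivative is positive. So the inner sum is of order $\gamma_{ij}^2$. Reject when $U$ exceeds a large multiple of $(nd^{\,r})^{-1/2}$. ∎

*Proof of Proposition 2.* By (9), for counts of size $O(W)$, the probability mass function of $D_i$ is $1+O(W^2/n)$ times that of a Poisson vector with mean $\lambda_i$. The same holds for $D_j'$. For a Poisson vector with mean $\lambda$ and law $\mathsf P_\lambda$,
$$
\mathsf P_\lambda(D)\,\frac{D!}{(D-v)!}=\lambda^v\,\mathsf P_\lambda(D-v), \tag{10}
$$
and hence $\mathbb EX_v(D)=\lambda^v\mathsf P_\lambda(\mathcal W)$.

Put $f_{ij}=f(\eta_{ij})$ and $\pi_{ij}=\mathsf P_{\lambda_i}(\mathcal W)\mathsf P_{\lambda'_j}(\mathcal W)$. As $\sum_\ell v_\ell=0$, equations (4) and (8) give
$$
|\mathbb EG_{ij}-\pi_{ij}f_{ij}|\le C\sum_v|\sigma(v)|e^{v\cdot\eta_{ij}}\Big(\frac{|v|}{\sqrt{nd}}+\frac{W^2}n\Big). \tag{11}
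$$
We claim that, for suitable $V$ and $\pi$,
$$
\pi\le\pi_{ij}\le1,\qquad
|\mathbb EG_{ij}-\pi_{ij}f_{ij}|\le Cn^{-3/8}\sqrt V(1+|f_{ij}|),\qquad
\operatorname{Var}G_{ij}\le V(1+f_{ij}^2). \tag{12}
$$

First suppose that $d<C_*t$. Then $|G_{ij}|$ and $1/\pi_{ij}$ are at most $e^{Ct\log(2t)}$, and (11) is at most $n^{-1/2+o(1)}$. So (12) holds with $V=1/\pi=e^{Ct\log(2t)}$.

Next suppose that $d\ge C_*t$. Then $\mathsf P_\lambda(\mathcal W)\ge1-C/d$, and we may take $\pi=1/2$. On $\mathcal W$,
$$
\frac{(D+v)!}{D!}\le e^{C|v|^2/d}\,\frac{D!}{(D-v)!}.
$$
Applying (10) before and after this inequality shows that $\mathbb EX_v^2\le\lambda^{2v}e^{C|v|^2/d}$ under the Poisson law. Since $d^2/n\le1/d$, under the true law we obtain
$$
\mathbb E\big(X_v(D_i)\lambda_i^{-v}-1\big)^2\le\frac{C(1+|v|^2)}d\,e^{C|v|^2/d},
$$
and likewise for $D'_j$. By independence, the product of the two normalized variables differs from one by at most $C(1+|v|)e^{|v|^2/t}/\sqrt d$ in $L^2$, provided that $C_*$ is large.

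Minkowski's inequality and (R3) now give the variance bound in (12), with $V=C(Q^2/d)e^{CQ^2/t}$. The bias bound follows from (11), (R3), and $d^{5/2}/n\le n^{-3/8}$. This proves (12).

In both cases $V\ge n^{-1/4}$, while $V$, $1/\pi$, and $|f_{ij}|$ are at most $n^{o(1)}$. Since $G_{ij}^1$ and $G_{ij}^2$ are independent, (12) implies
$$
\mathbb E\,G^1_{ij}G^2_{ij}\ge\tfrac12\pi^2f_{ij}^2-o(V/\sqrt n),\qquad
\operatorname{Var}(G^1_{ij}G^2_{ij})\le CV^2+n^{o(1)}Vf_{ij}^2 .
$$
Two terms of $H$ are independent unless they share their first or their second index. With $F=\sum_{i\in S,j\in R}f_{ij}^2$, it follows that
$$
\mathbb EH\ge\tfrac12\pi^2F-o(n^{3/2}V),\qquad
\operatorname{Var}H\le Cn^3V^2+n^{1+o(1)}VF .
$$
Under $\mathcal H_0$, (R2) and (12) give $F\le1$ and $\mathbb EH=o(n^{3/2}V)$.

Reject when $H>C'n^{3/2}V$, with $C'$ large. By Chebyshev's inequality, this test has the required level, and it has the required power when $\pi^2F\ge8C'n^{3/2}V$. By (R2), $F\ge\frac12Q^2\sum_{i\in S,j\in R}\gamma_{ij}^2-1$. Therefore $\varepsilon_*^2\le CV/(\pi^2Q^2\sqrt n)$, which is the assertion. ∎

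## Appendix C

We now construct approximate relations for generic covariates. The first lemma is a standard application of Diophantine transference [16].

**Lemma 3.** *For almost every $(u_\ell)$ and every $\vartheta>0$, the following hold.*

(a) *$|s(v)|\ge c|v|^{-q/k-\vartheta}$ for all nonzero $v\in\mathbb L$.*

(b) *For all $Q\ge1$ and $x\in\mathbb R^k$, some $v\in\mathbb L$ has $|v|\le C(Q+|x|)$ and $|s(v)-x|\le CQ^{-q/k+\vartheta}$.*

*Proof.* Within a bounded cube, the set of $(u_\ell)$ with $|s(v)|\le|v|^{-q/k-\vartheta}$ has measure $O(|v|^{-(L-1)-k\vartheta})$. This is summable over $\mathbb L$, and $s(v)\ne0$ almost everywhere. The Borel-Cantelli lemma gives (a).

For (b), work in the real span of $\mathbb L$, which $s$ maps onto $\mathbb R^k$ for almost every design. By (a), the symmetric convex body
$$
\{v:\ |v|\le X,\ |s(v)|\le cX^{-q/k-\vartheta'}\}
$$
contains no nonzero lattice point when $c$ is small. Its volume is at least $c'X^{-k\vartheta'}$.

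Minkowski's second theorem [16] bounds the product of the successive minima by a constant over this volume. All the minima are at least one, so the largest is at most $CX^{k\vartheta'}$. Hence the lattice translates of the body, dilated by $CX^{k\vartheta'}$, cover the space. Apply this to a preimage of $x$ of length at most $C|x|$, with $X^{1+k\vartheta'}=Q$ and $\vartheta'$ small. ∎

The next lemma uses the iteration of [14] in a weighted norm.

**Lemma 4.** *Fix $0<\rho<1$ and $A\ge1$. Let $\mathcal G\subset\mathbb R^k$ be locally finite, and suppose that every point of $\mathbb R^k$ is within distance $h$ of $\mathcal G$. Put $\Xi=c/h$, where $c=c(k,\rho)$ is small. If $At\le(\Xi t)^\rho$, there is a signed measure $\tau$ on $\mathcal G\cap\{|x|\le t\}$ such that*
$$
\int e^{A|x|}\,d|\tau|\le6,\qquad
\sup_{|a|\le A}\Big|\int e^{a\cdot x}\,d\tau-1\Big|\le Ce^{At-(\Xi t/2)^\rho}.
$$

*Proof.* Take an even function $\varphi:\mathbb R^k\to[0,1]$ that equals one for $|x|\le1/2$, vanishes for $|x|\ge1$, and satisfies
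$$
|\hat\varphi(\xi+iy)|\le Ce^{|y|-2|\xi|^\rho}\qquad(\xi,y\in\mathbb R^k). \tag{13}
$$
Cutoff functions of any Gevrey order greater than one exist [17, Ch. 1]. For an order below $1/\rho$, repeated integration by parts gives (13).

Let $\mathcal K$ be the function with Fourier transform $\varphi(\xi/\Xi)$. By (13) and Cauchy's estimate, $|\nabla\mathcal K(x)|\le C\Xi^{k+1}e^{-2(\Xi|x|)^\rho}$.

Put $\|\mu\|_*=\int e^{(\Xi|x|)^\rho}d|\mu|$. Let $\Pi\mu$ be the measure obtained by moving each point to a nearest point of $\mathcal G$. Subadditivity of $x\mapsto x^\rho$ and the gradient bound give
$$
\|\Pi\mu\|_*\le e\|\mu\|_*,\qquad
\|\mathcal K*(\mu-\Pi\mu)\|_*\le C\Xi h\|\mu\|_*\le\tfrac12\|\mu\|_* .
$$
Define $\mu_0=\delta_0$ and $\mu_{j+1}=\mathcal K*(\mu_j-\Pi\mu_j)$, and let $\tau_\infty=\sum_{j\ge0}\Pi\mu_j$. Then $\|\tau_\infty\|_*\le2e$. For $|\xi|\le\Xi/2$, we have $\widehat{\Pi\mu_j}=\hat\mu_j-\hat\mu_{j+1}$, and so $\hat\tau_\infty(\xi)=1$.

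Set $d\tau=\varphi(x/t)\,d\tau_\infty$. The first assertion holds because $A|x|\le(\Xi|x|)^\rho$ for $|x|\le t$. For the second, integrate $\varphi(x/t)e^{a\cdot x}$ against $\tau_\infty-\delta_0$. By Parseval's identity and (13), the result has modulus at most
$$
C\int_{|\xi|>\Xi/2}t^ke^{At-2(t|\xi|)^\rho}d\xi\le Ce^{At-(\Xi t/2)^\rho}.\qquad∎
$$

*Proof of Proposition 3.* For $v\in\mathbb L$ we have $v\cdot\eta=a\cdot s(v)+\gamma\,z\cdot v$. Here $a$ is the bounded vector of coefficients of $u$.

Since the $x_\ell$ span $\mathbb R^K$, there is a real vector $y$ with $\sum_\ell y_\ell=0$, $s(y)=0$, and $z\cdot y=1$. Let $C_2$ be a large constant, chosen below. Rounding a multiple of $y$ gives $m\in\mathbb L$ with
$$
z\cdot m\ge C_2Q,\qquad |m|\le CQ,\qquad |s(m)|\le C_0,
$$
where $C_0$ does not depend on $C_2$.

By Lemma 3(b), after enlarging $C_0$, the set
$$
\mathcal G=\{s(v):\ v\in\mathbb L,\ |v|\le C_0(Q+|s(v)|)\}
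$$
comes within $h=CQ^{-q/k+\vartheta/4}$ of every point. The hypotheses give $\Xi t\ge(\log n)^{1+\vartheta/2}$ and $t=o(\log n)$. Choose $\rho<1$ with $\rho(1+\vartheta/2)>1$, and a large constant $A$.

Apply Lemma 4 to the translates $\mathcal G\mp s(m)$. We obtain functions $\tau_\pm$ on $\mathbb L$, supported where $|s(v)|\le t+C_0$ and $|v|\le C_0(Q+|s(v)|)$, such that
$$
\sum_v|\tau_\pm(v)|e^{A|s(v)|}\le C,\qquad
\sum_v\tau_\pm(v)e^{a\cdot s(v)}=e^{\pm a\cdot s(m)}+O(n^{-2}). \tag{14}
$$
Define $\sigma=\delta_m-\delta_{-m}-\tau_++\tau_-$. Property (R1) and the first half of (R2) follow at once.

Subtracting the value at $\gamma=0$ gives
$$
\begin{aligned}
f(\eta)={}&e^{a\cdot s(m)}(e^{\gamma z\cdot m}-1)-e^{-a\cdot s(m)}(e^{-\gamma z\cdot m}-1)\\
&-\sum_v(\tau_+-\tau_-)(v)\,e^{a\cdot s(v)}(e^{\gamma z\cdot v}-1)+O(n^{-2}).
\end{aligned}
$$
The two terms on the first line, taken with their signs, both have the sign of $\gamma$. Their total has modulus at least $2c_1\sinh(|\gamma|\,z\cdot m)$. By (14), with $A$ large, the sum on the second line has modulus at most $C_1|\gamma|Qe^{C_1|\gamma|Q}$. The constants $c_1$ and $C_1$ do not depend on $C_2$.

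Choose $C_2\ge C_1$ so that $c_1\sinh(C_2x)\ge x+C_1xe^{C_1x}$ for all $x\ge0$. Then
$$
|f(\eta)|\ge c_1\sinh(|\gamma|\,z\cdot m)+Q|\gamma|-1/n .
$$
This proves (R2). It also gives $e^{|\gamma|z\cdot m}\le C(1+|f(\eta)|)$.

On the support of $\tau_\pm$ we have $|v|^2/t\le CQ^2/t+C|s(v)|$. By (14), the left side of (R3) is therefore at most $CQe^{CQ^2/t}e^{|\gamma|z\cdot m}$, and (R3) follows. ∎

## Appendix D

It remains to combine the propositions.

*Proof of Theorem 1.* Let $r<\infty$. The lower bounds are Proposition 4(i) and Proposition 4(ii) with $j=r$. For $d\le C_*$, the upper bound is Proposition 1. For $d\ge C_*$, it is Proposition 2 with the $(1,1)$-relation of Section IV-C. Part (b) follows from Proposition 4(iii), and from Proposition 4(ii) with $j\ge1/c$. ∎

*Proof of Theorem 2.* Let $\vartheta>0$ be small.

For (a), apply Propositions 2 and 3 with $t=(\log n)^{\kappa+\vartheta}$ and $Q=\sqrt t$. They apply because $\kappa(k+q/2)=k$, $\kappa<1$, and $d/t\to\infty$. The lower bound is Proposition 4(i).

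For the upper bound in (b), use Propositions 2 and 3 with the following choices.

- If $\delta>k/(L-1)$, take $t=(\log n)^{\delta-\vartheta}$ and $Q=(\log n)^{k(1-\delta+2\vartheta)/q}$. Then $Q\le t$, $d/t\to\infty$, and $Q^2/t=(\log n)^{\psi(\delta)+O(\vartheta)}$.
- If $\delta\le k/(L-1)$, take $t=Q=(\log n)^{k/(L-1)+\vartheta}$. Then $d\le t$ and $t\log(2t)=(\log n)^{\psi(\delta)+\vartheta+o(1)}$.

For the lower bound, use Proposition 4(iv), with $\vartheta/2$ in place of $\vartheta$.

- If $\delta\ge k/(L-1)$, take $Q=(\log n)^{k(1-\delta-\vartheta)/q}$, so that $t=d$.
- If $\delta<k/(L-1)$, take $Q=(\log n)^{k/(L-1)-\vartheta}$, so that $t=Q$.

In both cases $Q^2/t=(\log n)^{\psi(\delta)-O(\vartheta)}$. Since $\psi(\delta)>0$, the factor $t^{-L-2}$ is negligible. Letting $\vartheta\to0$ completes the proof. ∎
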